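\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eBP}{\epsilon_{\mathrm{BP}}}
\newcommand{\PWD}{P_{\mathrm{WD}}}
\newcommand{\PBP}{P_{\mathrm{BP}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\begin{document}

\title{On the Streaming Threshold of Spatially Coupled LDPC Ensembles Under Window Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold saturation of spatially coupled low-density parity-check (LDPC) codes is proved by letting the section size grow before the chain length. Continuous transmission takes these limits in the opposite order. We show that the order changes the threshold of the standard, uniformly coupled random ensemble with variable degrees at least three. On the binary erasure channel, for all large coupling widths, the transition of the stream lies strictly between the belief propagation (BP) threshold and the saturated threshold, with margins independent of the width. For regular ensembles of fixed rate, check degree $r\to\infty$ and coupling width at least $r$, we locate the transition at $(\frac12+o(1))(\ln r)^2/r$, although the terminated ensembles approach capacity. In the same regime, BP asymptotically gives no gain in bit error probability over uncoded transmission on any fixed noisy binary memoryless symmetric channel.
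\end{abstract}

\section{Introduction}

Spatially coupled LDPC codes began as convolutional codes, suited to an unending stream of data \cite{fz}. Their best-known property is threshold saturation: the BP threshold of a terminated chain approaches the maximum a posteriori (MAP) threshold of the underlying regular ensemble. Kudekar, Richardson and Urbanke proved this for the binary erasure channel (BEC) \cite{kru11}. They then showed that coupled regular ensembles of growing degree achieve the capacity of every binary memoryless symmetric (BMS) channel \cite{kru13}. Proofs of saturation based on potential functions followed \cite{yedla,kumar}.

The mechanism is a decoding wave that starts at the termination and travels along the chain \cite{kruwave,aref}. Window decoding (WD) follows this wave with a window of $W$ positions and $T$ iterations per shift \cite{iyengar}. Peng, Chang, Wang and Yan \cite{peng} asked how $T$ should be set for decoding to succeed. They bounded the speed of a steady state of density evolution (DE) in which the wave keeps pace with the window indefinitely.

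DE describes the limit in which the section size $M$ grows at a fixed chain length $N$. At finite $M$ the wave can stall, and the resulting error propagation has been studied through simulations and approximate scaling laws \cite{klaiber,zhu,sokolovskii}. Olmos and Urbanke \cite{olmos} observed that the bit erasure probability seems to approach a limiting curve as $N\to\infty$ at fixed $M$, and left its determination open. They also reported a heuristic of Montanari, by which saturation should survive for $N$ subexponential in $M$ and fail for superexponential $N$. To our knowledge, the literature does not determine where the limiting curve leaves zero for large $M$.

In this paper, we study this streaming limit for the ensemble of \cite{kru11}. It is governed by two rare events: a noisy stretch that stops the wave, and a quiet stretch that starts a new one. On the BEC, for large coupling width, their competition places the transition strictly between the BP threshold and the saturated threshold (Theorem~\ref{th:between}). We also prove, for the bit erasure probability, that exponential length is the boundary for saturation (Theorem~\ref{th:length}). For regular ensembles of large degree, with coupling width at least the check degree, we find the transition to first order (Theorem~\ref{th:degree}) and show that the coding gain disappears on every fixed noisy BMS channel (Theorem~\ref{th:bms}). The positive results use ordinary WD. The negative results hold for every schedule, so no choice of $W$ and $T$ avoids them.

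\section{Preliminaries}

\subsection{LDPC Ensemble}
Let the polynomials $L$ and $R$ be the variable and check degree distributions from the node perspective \cite{mct}. Put $l=L'(1)$, $r=R'(1)$, $\lambda=L'/l$, $\rho=R'/r$ and $h(x)=1-\rho(1-x)$. Throughout, variable degrees are at least $3$, check degrees are at least $2$, and $l<r$. The largest degree is denoted by $\Delta$. On the BEC with erasure probability $\epsilon$, DE is the map $x\mapsto\epsilon\lambda(h(x))$, and the BP threshold is
\[
\eBP=\min_{0<x\le1}\frac{x}{\lambda(h(x))}.
\]
Since $\lambda'(0)=0$, there is $x_1>0$ such that
\begin{equation}\label{eq:x1}
\lambda(h(x))\le x/2\qquad\text{for }0\le x\le x_1 .
\end{equation}

\subsection{Spatially Coupled LDPC Ensemble}
We use the construction of \cite{kru11} with coupling width $w$. Every position in $\mathbb Z$ holds $M$ variable nodes and $K=lM/r$ check nodes, with degree proportions $L$ and $R$. At each position, the $lM$ sockets on each side are split uniformly at random into $w$ parts of size $n=lM/w$. For $0\le z-i<w$, one part at variable position $i$ is joined to one part at check position $z$ by a uniform matching, called the \emph{bundle} $(i,z)$. All these choices are independent.

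The variable nodes at positions in $[N]=\{1,\dots,N\}$ are transmitted, and all others are known. We call $\nu=wM$ the constraint length. Limits in $M$ run over values for which all the node and socket counts are integers. Intervals of positions are intervals of integers.

\subsection{Window Decoding}
A \emph{schedule} is a sequence of finite sets $\mathcal A_t$ of active check positions. All messages start as erasures. In iteration $t$, the check nodes recompute their outputs, and then the messages entering the positions of $\mathcal A_t$ are recomputed. In WD, the $c$th window keeps $[c,c+W-1]$ active for $T$ iterations and then outputs the bits at position $c$, for $c=1,\dots,N$. Full BP keeps $[N+w-1]$ active until nothing changes.

Let $\PWD$ and $\PBP$ be the expected fractions of transmitted bits that the two decoders leave erased. Both are nondecreasing in $\epsilon$, and no schedule recovers more bits than full BP.

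For a vector $\bx$ and a channel profile $\be$, put $\bar h_i(\bx)=\frac1w\sum_{j=0}^{w-1}h(x_{i+j})$ and
\[
F_z(\bx;\be)=\frac1w\sum_{i=z-w+1}^{z}\epsilon_i\,\lambda(\bar h_i(\bx)),\qquad
Q_z(\bx;\be)=\frac1w\sum_{i=z-w+1}^{z}\epsilon_i\,L(\bar h_i(\bx)).
\]
The nominal profile is $\epsilon_i=\epsilon$ on $[N]$ and zero elsewhere. DE replaces $x_z$ by $F_z(\bx;\be)$ at the active positions \cite{iyengar,peng}, and $Q_z$ is its prediction for the fraction of unknown bits in $(z-w,z]$. Both maps are monotone and depend only on the coordinates of $\bx$ at distance less than $w$ from $z$.

\subsection{Potential Function}
The potential function of \cite{yedla,aref} can be written as
\[
U(x;\epsilon)=\Gamma(x)-\frac{\epsilon}{l}L(h(x)),\qquad \Gamma(x)=\int_0^x y\,h'(y)\,dy ,
\]
so that $U'(x;\epsilon)=h'(x)\,(x-\epsilon\lambda(h(x)))$. The saturated threshold is
\[
\epsilon^*=\sup\{\epsilon: U(x;\epsilon)\ge0\text{ for all }x\in[0,1]\}.
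\]
For regular ensembles it is the MAP threshold. By (\ref{eq:x1}), $U>0$ on $(0,x_1]$ for all $\epsilon\le1$. Moreover, $U(\cdot\,;\eBP)$ is nondecreasing and $U(1;\epsilon)=1/r-\epsilon/l$. Hence $0<\eBP<\epsilon^*\le l/r$.

\section{Bounds on the Streaming Threshold}

\subsection{The Phenomenon of Stalling and Recovery Under WD}
Define the lower and upper \emph{streaming thresholds} by
\begin{align*}
\epsilon_-(w)&=\sup\Big\{\epsilon:\ \inf_{W,T}\ \limsup_{M\to\infty}\ \limsup_{N\to\infty}\PWD=0\Big\},\\
\epsilon_+(w)&=\inf\Big\{\epsilon:\ \liminf_{M\to\infty}\ \liminf_{N\to\infty}\PBP>0\Big\}.
\end{align*}
Clearly $\epsilon_-\le\epsilon_+$. Below $\epsilon_-$, finite $W$, $T$ and $M$ reach any target erasure rate on an unending stream. Above $\epsilon_+$, the erasure rate of every schedule stays bounded away from zero as $M$ grows.

The following picture guides the proofs. Suppose that \emph{barriers}, which stop a wave, occur with frequency $e^{-\beta\nu}$ along the stream, and that \emph{seeds}, which start one, occur with frequency $e^{-\alpha\nu}$. A bit should be decoded when the nearest seed is closer than the nearest barrier. The transition should therefore occur where $\alpha=\beta$. Deliberate seeding by a locally better channel is studied in \cite{cammerer}, and growth from rare random seeds is familiar from bootstrap percolation \cite{al}.

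To make this rigorous, we need a form of DE that holds for unboundedly many iterations, with failure probability exponentially small in $\nu$. Let $\hat\epsilon_i$ be the fraction of erased bits at position $i$. Let $s_z^{(t)}$ be the fraction of the $\nu$ variable nodes in $(z-w,z]$ that are unknown after iteration $t$.

\begin{lemma}\label{lem:track}
For every $N$ and every schedule, there are random vectors $\bx^{(0)}\ge\bx^{(1)}\ge\cdots\ge0$, defined jointly with the decoder and starting from the indicator of $[N+w-1]$, with the following property. Call $z$ \emph{$\eta$-faithful} if, for all $t\ge1$,
\[
|s_z^{(t)}-Q_z(\bx^{(t-1)};\hat\be)|\le\eta,\qquad\text{and}\qquad
|x_z^{(t)}-F_z(\bx^{(t-1)};\hat\be)|\le\eta\ \text{ whenever }z\in\mathcal A_t .
\]
Call $z$ \emph{$\eta$-typical} if, in addition, $\frac1w\sum_{i\in(z-w,z]}|\hat\epsilon_i-\epsilon_i|\le\eta$. For every $\eta>0$ there is $\kappa(\eta)>0$, depending only on $\eta$, $L$ and $R$, such that for $M\ge M_0(\eta,w)$ and all $N$, $z$ and $\epsilon$,
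\[
\Pr(z\text{ is not $\eta$-faithful}\mid\hat\be)\le e^{-\kappa(\eta)\nu},\qquad
\Pr(z\text{ is not $\eta$-typical})\le e^{-\kappa(\eta)\nu}.
\]
\end{lemma}

Appendix~\ref{app:track} contains the proof. At an $\eta$-typical position, both relations hold for the nominal profile with error $2\eta$.

\subsection{Bounds for Fixed Degree Distributions}

\begin{theorem}\label{th:between}
There are $\gamma>0$ and $w_0$, depending only on $L$ and $R$, such that on the BEC, for all $w\ge w_0$,
\[
\eBP+\gamma\ \le\ \epsilon_-(w)\ \le\ \epsilon_+(w)\ \le\ \epsilon^*-\gamma .
\]
The last inequality holds for every $w\ge1$.
\end{theorem}

Thus a stream keeps part of the coupling gain without any help from the termination, and it loses another part however large $w$ is. The next theorem identifies the length at which the loss appears.

\begin{theorem}\label{th:length}
Consider the BEC, and let $N=N(M)\to\infty$ as $M\to\infty$, with $w$ fixed.
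\begin{enumerate}
\item[(a)] There is $p_0>0$, depending only on $L$ and $R$, with the following property. For every $a>0$ there is $\gamma_a>0$, independent of $w$, such that $N\ge e^{a\nu}$ and $\epsilon\ge\epsilon^*-\gamma_a$ imply $\liminf_M\PBP\ge p_0$.
\item[(b)] For every $\epsilon<\epsilon^*$ there are $a>0$ and $w_0$ such that $w\ge w_0$ and $N\le e^{a\nu}$ imply $\inf_{W,T}\limsup_M\PWD=0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fixed}.

\subsection{The Streaming Threshold for Large Degrees}
We now take $L(x)=x^l$ and $R(x)=x^r$, with $\mu=l/r\in(0,1)$ fixed.

\begin{theorem}\label{th:degree}
On the BEC, as $r\to\infty$ and uniformly in $w\ge r$,
\[
\epsilon_-(w)=\Big(\frac12+o(1)\Big)\frac{(\ln r)^2}{r}
\qquad\text{and}\qquad
\epsilon_+(w)=\Big(\frac12+o(1)\Big)\frac{(\ln r)^2}{r}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:degree}, exhibits the two competing events. The seed is a run of $w$ positions without erasures, which has exponent $\alpha\approx\epsilon$. The barrier is a short burst followed by a tail whose erasure density at distance $j$ is roughly $w/(rj)$. It has exponent $\beta\approx(\ln r)^2/(2r)$.

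For a BMS channel, let $P_0$ be the error probability of deciding a bit from its own channel output, with ties broken by a fair coin.

\begin{theorem}\label{th:bms}
Fix $\mu$, a BMS channel with $P_0>0$, and $\delta>0$. There is $r_0$ such that, for $r\ge r_0$ and $w\ge r$, the ensemble-average bit error probability $P_b$ of sum-product decoding satisfies
\[
\liminf_{M\to\infty}\ \liminf_{N\to\infty}P_b\ \ge\ P_0-\delta .
\]
This holds for any schedule and any number of iterations, starting from zero log-likelihood ratio messages.
\end{theorem}

The proof, in Appendix~\ref{app:bms}, bounds the messages on the actual graph and does not use DE.

\section{Examples}
For the $(3,6)$ ensemble, $\eBP\approx0.4294$ and $\epsilon^*\approx0.4881$. Theorem~\ref{th:between} confines both streaming thresholds to a fixed closed subinterval of $(\eBP,\epsilon^*)$ for all large $w$. We have not evaluated the margin numerically.

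For regular ensembles of rate $1/2$, $\epsilon^*$ tends to the Shannon limit $1/2$ as $r\to\infty$ \cite{kru11}, while the formula for $\eBP$ gives $(1+o(1))(\ln r)/r$. By Theorem~\ref{th:degree}, coupling multiplies the threshold of a stream by about $\frac12\ln r$, yet this threshold still tends to zero.

Theorem~\ref{th:length}(b) shows that the loss on the BEC is cheap to avoid. Terminating the chain every $M$ positions, for example, costs $O(w/M)$ in rate and restores saturation. This supports the practice of inserting periodic restarts into a stream \cite{zhu}.

\section{Conclusion}
For the standard coupled ensemble, the limits of large section size and large chain length do not commute. The long-run behavior of a window decoder depends on the relative frequency of stalls and spontaneous restarts, which DE does not see.

We have not proved that $\epsilon_-=\epsilon_+$ at fixed degrees. Our converses concern the uniformly coupled random ensemble and do not cover other coupling patterns. The barriers behind Theorem~\ref{th:bms} involve rare graph configurations, so expurgated ensembles on general channels also remain to be studied.

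\appendices

\section{Proof of Lemma \ref{lem:track}}\label{app:track}

\emph{(1) Peeling.} Condition on $\hat\be$, and reveal the erased nodes and the splittings of the sockets. The matchings are revealed one edge at a time, by moves of two kinds in a bundle $g$.
\begin{itemize}
\item A \emph{variable move} pairs an unpaired socket of a known variable node with a uniformly chosen unpaired check socket of $g$.
\item A \emph{check move} pairs the last unpaired socket of a check node with a uniformly chosen unpaired variable socket of $g$, whose node becomes known.
\end{itemize}
Iteration $t$ performs, in a fixed order, all possible check moves and then all possible variable moves in the bundles entering $\mathcal A_t$. This is the peeling form of the decoder, and after each iteration it knows the same nodes as BP. Indeed, the only message of a known node that BP can leave erased on updating is the one toward the check that first resolved it, and all neighbors of that check are already known.

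\emph{(2) Labels.} We adapt a device of Janson and Luczak \cite{jl}. Give every socket an independent uniform label in $[0,1]$. Each bundle has a level $p_g$ on its check side and a level $q_g$ on its variable side, both initially $1$. To choose the partner in a move, lower the level on the partner's side continuously until it meets the label of an unpaired socket, and then pair the two sockets. Given the past, the unpaired sockets have independent uniform labels below their levels. The choice is therefore uniform.

Let $u_z$ be the mean of $p_g$ over the bundles entering $z$, and let $v_i$ be the mean of $q_g$ over the bundles leaving $i$. Put $a_i=\hat\epsilon_i\lambda(v_i)$ and $b_z=h(u_z)$. These quantities are continuous and nonincreasing in time. For $g=(i,z)$, consider the following counts.
\begin{itemize}
\item $D_g$ is the number of unrevealed edges of $g$.
\item $A_g$ is the number of variable sockets of $g$ whose node is unknown.
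\item $B_g$ is the number of unpaired check sockets of $g$ whose node has another unpaired socket.
\item $C_i$ is the number of unknown nodes at position $i$.
\end{itemize}
Always $D_g\ge A_g$ and $D_g\ge B_g$. A variable move is possible in $g$ exactly when $D_g>A_g$, and a check move exactly when $D_g>B_g$.

A variable node is unknown exactly when it is erased and all its labels are below their levels. A check socket is counted in $B_g$ exactly when it and another socket of its node are below their levels. So $A_g$, $B_g$ and $C_i$ are the current values of monotone random functions of the levels, and these functions do not depend on the schedule.

\emph{(3) Concentration.} Define
\[
e_g=\sup\Big|\frac{A_g}{n}-q_ga_i\Big|+\sup\Big|\frac{B_g}{n}-p_gb_z\Big|+\sup\Big|\frac{D_g}{n}-p_gq_g\Big|,\qquad
e'_i=\sup\Big|\frac{C_i}{M}-\hat\epsilon_iL(v_i)\Big|.
\]
The supremum involving $D_g$ is over time, and the other three are over all values of the levels. At fixed levels, each of those three differences tends to zero in probability as $M\to\infty$, uniformly in $\hat\be$. By monotonicity and a finite grid of levels, so do their suprema.

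A move in $g$ multiplies $p_gq_g$ by a factor that, given the past, is distributed as the maximum of $D_g$ independent uniform variables. Hence the successive values of $p_gq_g$ can be realized as the decreasing order statistics of $n$ independent uniform variables, independently over bundles. The supremum involving $D_g$ is at most $1/n$ plus the Kolmogorov distance of this sample from the uniform law. We replace it by that bound.

Fix $z$, and let $\mathcal G$ be the set of bundles entering positions at distance less than $w$ from $z$. Consider
\[
Z=n\sum_{g\in\mathcal G}e_g+M\sum_{i\in(z-w,z]}e'_i .
\]
Since $n|\mathcal G|\le2l\nu$, we have $\mathbb EZ=o(\nu)$. Each of the four sums making up $Z$ is a function of $O(\nu)$ independent uniform variables and of independent uniform permutations of total length $O(\nu)$. Changing one variable, or transposing two entries, changes that sum by $O(1)$. These constants depend only on $\Delta$. The bounded differences inequality \cite{mcd} gives $\Pr(Z>\zeta\nu)\le4e^{-c\zeta^2\nu}$ for large $M$, with $c=c(\Delta)>0$.

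Take $\theta=\eta/(9\Delta^3)$ and $\zeta=\theta^3/4$, and assume $Z\le\zeta\nu$. Call $g$ \emph{good} if $e_g<\theta^2/4$. All but at most $\theta w^2$ bundles of $\mathcal G$ are good, and the mean of $e'_i$ over $(z-w,z]$ is at most $\theta$.

\emph{(4) The DE relations.} At all times, a good bundle $g=(i,j)$ satisfies
\begin{equation}\label{eq:two}
q_g(p_g-a_i)>-\theta^2/4,\qquad p_g(q_g-b_j)>-\theta^2/4 .
\end{equation}
If no variable move is possible in $g$, then also $q_g(p_g-a_i)<\theta^2/4$.

Suppose that $b_j\ge\theta$. We claim that $p_g\ge a_i-\theta$. This is trivial if $a_i<\theta$. Otherwise both levels exceed $\theta/2$, because (\ref{eq:two}) would fail at the first instant at which one of them equals $\theta/2$. The claim then follows from the first inequality in (\ref{eq:two}).

If moreover no variable move is possible in $g$, then $p_g\le a_i+\theta$. This is trivial if $p_g\le\theta$. Otherwise (\ref{eq:two}) gives $q_g\ge b_j-\theta/4\ge\theta/2$, and so $p_g-a_i\le\theta/2$.

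Let $\bar a_j$ be the mean of $a_i$ over $(j-w,j]$, and let $\beta_j$ be the fraction of bundles entering $j$ that are not good. Since $h$ is $\Delta$-Lipschitz, we have $h(\bar a_j)\le b_j+\Delta(\theta+\beta_j)$ as long as $b_j\ge\theta$. If $b_j<\theta$, we apply this at the earlier instant when $b_j=\theta$, and use that $\bar a_j$ is nonincreasing. Together with the upper bound on $p_g$, this shows that after each iteration in which $j$ is active,
\begin{equation}\label{eq:b}
|b_j-h(\bar a_j)|\le2\Delta(\theta+\beta_j).
\end{equation}
Exchanging the two sides shows that after the check moves of every iteration,
\begin{equation}\label{eq:a}
\Big|a_i-\hat\epsilon_i\lambda\Big(\frac1w\sum_{j=i}^{i+w-1}b_j\Big)\Big|\le2\Delta(\theta+\beta'_i),
\end{equation}
where $\beta'_i$ is the fraction of bundles leaving $i$ that are not good. If the initial value $\hat\epsilon_i$ of $a_i$ is below $\theta$, then (\ref{eq:a}) is trivial.

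Define $x_j^{(t)}$ as the value of $\bar a_j$ after iteration $t$ if $j\in\mathcal A_t$, and as $x_j^{(t-1)}$ otherwise. The value $b_j$ changes only during variable moves into $j$. Hence, during the check moves of iteration $t$, (\ref{eq:b}) holds with $x_j^{(t-1)}$ in place of $\bar a_j$ for all $j\in[N+w-1]$. Other $j$ enter (\ref{eq:a}) only with $\hat\epsilon_i=0$. Substituting and averaging gives
\[
\frac1w\sum_{i\in(z-w,z]}\big|a_i-\hat\epsilon_i\lambda(\bar h_i(\bx^{(t-1)}))\big|\le4\Delta\theta+4\Delta^2\theta\le8\Delta^2\theta .
\]
Variable moves do not change $a_i$, so this proves the relation for $x_z^{(t)}$. Since $L'=l\lambda\le l\lambda'$, the error in the relation for $s_z^{(t)}$ is at most $8l\Delta^2\theta+\theta\le\eta$. Thus $z$ is $\eta$-faithful.

Finally, $\frac1w\sum_{i\in(z-w,z]}|\hat\epsilon_i-\epsilon_i|$ has mean at most $M^{-1/2}$, and each of $\nu$ channel outputs changes it by at most $1/\nu$. Another application of bounded differences gives the bound for typicality.\hfill$\square$

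\section{Proofs of Theorems \ref{th:between} and \ref{th:length}}\label{app:fixed}

Constants denoted by $C$ depend only on $L$ and $R$. From here on, ``with high probability'' refers to $M\to\infty$, uniformly in $N$ and in the position considered. Averaging $s_z$ over $z$ gives the fraction of erased bits up to $O(w/N)$, so it suffices to bound $s_z$ away from the ends of the chain.

\subsection{The Converse}
We prove Theorem~\ref{th:length}(a), which implies the upper bound in Theorem~\ref{th:between}.

By compactness, $U(\cdot\,;\epsilon^*)$ has a smallest positive zero $x^*$. It is positive on $(0,x^*)$, so $U'(\bar x;\epsilon^*)<0$ for some $\bar x<x^*$. Choose $\eta_0>0$ such that, for all sufficiently small $\delta>0$ and $\epsilon=\epsilon^*-\delta$,
\begin{equation}\label{eq:bulk}
\epsilon\lambda(h(\bar x))\ge\bar x+2\eta_0,\qquad
\epsilon L(h(\bar x))\ge3\eta_0,\qquad
U(\cdot\,;\epsilon^*+\delta)\ge0\text{ on }[0,\bar x].
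\end{equation}

\emph{(1) A profile that sustains itself.} Put $\epsilon'=\epsilon^*+\delta$, and let $I$ be an interval of $kw$ variable positions. For $\by$ with entries in $[0,1]$, supported on the $kw+w-1$ adjacent check positions, consider the coupled potential
\[
\Phi(\by)=\sum_z\Gamma(y_z)-\frac{\epsilon'}{l}\sum_{i\in I}L(\bar h_i(\by)).
\]
At the constant vector $x^*$, it is at most $w-kw\delta L(h(x^*))/l$. This is negative for some $k\le C/\delta$. Jensen's inequality gives $\Phi(\by)\ge\sum_zU(y_z;\epsilon')$, so by (\ref{eq:bulk}) a minimizer has an entry above $\bar x$. Since $\partial\Phi/\partial y_z=h'(y_z)(y_z-F_z(\by;\epsilon'\mathbf 1_I))$ and $h'>0$ on $[0,1)$, a minimizer also satisfies
\begin{equation}\label{eq:sub}
y_z\le F_z(\by;\epsilon'\mathbf 1_I)\qquad\text{for all }z .
\end{equation}
Replace $\by$ by the maximum of $2w$ consecutive translates of it, and enlarge $I$ to $(k+2)w$ positions. By monotonicity, (\ref{eq:sub}) still holds. Now $y_z\ge\bar x$ at all positions at distance less than $w$ from some position, which we call the center.

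\emph{(2) Barriers.} A barrier is a translate of $I$ on which $\hat\epsilon_i\ge\epsilon^*+2\delta$ throughout. For large $M$, each position meets this condition independently with probability at least $e^{-C\delta^2M}$. A given translate is therefore a barrier with probability at least $e^{-C\delta\nu}$. On a barrier, the translated profile satisfies $F_z(\by;\hat\be)\ge(1+\delta)y_z$. Put $\eta_1=\delta\min\{y_z:y_z>0\}$, which does not depend on $M$.

Let $a'=\frac12\min(a,\kappa(\eta_0))$ and $H=\lceil e^{a'\nu}\rceil$. Fix $\delta=\gamma_a$ with $C\delta<a'$. This choice does not depend on $w$. Let $z_0$ be at distance at least $2H$ from both ends of the chain. With high probability, the following hold.
\begin{itemize}
\item Each of $[z_0-H,z_0-w]$ and $[z_0+w,z_0+H]$ contains a barrier.
\item All positions within distance $H+w$ of $z_0$ are $\eta_0$-typical.
\item The check positions adjacent to the nearest such barrier on each side are $\eta_1$-faithful.
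\end{itemize}
The last statement uses the conditional bound of Lemma~\ref{lem:track}. The two barriers are determined by $\hat\be$, and their length does not depend on $M$.

\emph{(3) Comparison.} Let $J$ be the interval between the two centers. Let $\boldsymbol\psi$ be the maximum of the two translated profiles and $\bar x\mathbf 1_J$. We show by induction that $\bx^{(t)}\ge\boldsymbol\psi$ under full BP.

Where a translated profile has $y_z>0$, we get $x_z^{(t)}\ge(1+\delta)y_z-\eta_1\ge y_z$. For $z\in J$, we have $\boldsymbol\psi\ge\bar x$ at all positions at distance less than $w$ from $z$, so (\ref{eq:bulk}) gives $x_z^{(t)}\ge\bar x$. This completes the induction.

It follows that $s_{z_0}^{(t)}\ge\epsilon L(h(\bar x))-2\eta_0\ge\eta_0$ for all $t$. Since $H=o(N)$, the claim holds with $p_0=\eta_0$. Larger $\epsilon$ are covered by monotonicity.\hfill$\square$

\subsection{Achievability}
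The first lemma moves the wave despite small errors. Its proof is a version of the shift argument of \cite{yedla}.

\begin{lemma}\label{lem:advance}
Let $\epsilon_1<\epsilon^*$. There are $x_0\in(0,x_1]$, $\eta_0>0$ and $w_0$, and for each $w\ge w_0$ an integer $t_0$, such that the following holds for all $\epsilon\le\epsilon_1$. Suppose that $\bx\le x_0$ on $[z-w,z-1]$ at some time. If all positions of $[z,z+t_0w]$ are $\eta_0$-typical and are active in the next $t_0$ iterations, then $x_z\le x_0$ afterwards.
\end{lemma}

\begin{proof}
Let $E=\min_{[x_1,1]}U(\cdot\,;\epsilon_1)>0$. Choose the constants so that $U(x_0;\epsilon_1)+2\eta_0+1/w_0<E$, $4\eta_0<x_0$ and $\epsilon_1+2\eta_0\le1$. Translate $z$ to $0$. Keep $y_j=x_0$ for $j<0$. For $j\ge0$, start from $y_j=1$ and iterate
\[
y_j\leftarrow\max\{x_0,\ F_j(\by;\epsilon_1\mathbf 1_{\mathbb Z})+2\eta_0\}.
\]
The iterates $\by^{(t)}$ are nondecreasing in $j$ and nonincreasing in $t$. Let $\by$ be their limit, and put $y_\infty=\lim_{j\to\infty}y_j$.

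Suppose that $y_\infty>x_0$. Then $y_\infty=\epsilon_1\lambda(h(y_\infty))+2\eta_0$, so $y_\infty>x_1$ by (\ref{eq:x1}). Whenever $y_j>y_{j-1}$, we have $y_j=F_j+2\eta_0$. Writing $v_i=\bar h_i(\by)$, we obtain
\begin{align*}
\Gamma(y_\infty)-\Gamma(x_0)&\le\sum_jy_j\big(h(y_j)-h(y_{j-1})\big)
\le2\eta_0+\epsilon_1\sum_i\lambda(v_i)(v_i-v_{i-1})\\
&\le2\eta_0+\frac1w+\frac{\epsilon_1}{l}\big(L(h(y_\infty))-L(h(x_0))\big).
\end{align*}
The last step compares a Riemann sum of mesh at most $1/w$ with its integral. This gives $U(y_\infty;\epsilon_1)<E$, a contradiction.

Thus $\by\equiv x_0$. Since $x_0/2+2\eta_0<x_0$, we have $y_0^{(t_0)}=x_0$ for some finite $t_0$. By induction, after $t$ iterations the vector $\bx$ is at most $\by^{(t)}$ on $[-w,(t_0-t)w]$.
\end{proof}

\begin{lemma}\label{lem:clean}
Suppose that $\bx\le x_1$ on $[z-jw,z+jw]$ at some time. If these positions are $\eta$-faithful and are active in the next $j$ iterations, then $s_z\le l(2^{-j}+2\eta)$ afterwards.
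\end{lemma}

\begin{proof}
By (\ref{eq:x1}), after $t$ iterations we have $\bx\le\min(x_1,2^{-t}+2\eta)$ within distance $(j-t)w$ of $z$. Apply this with $t=j-1$, and use $Q_z\le lF_z$.
\end{proof}

\emph{The lower bound in Theorem~\ref{th:between}.} Fix $\epsilon_1\in(\eBP,\epsilon^*)$, and take the constants of Lemma~\ref{lem:advance}. Let $\epsilon=\eBP+\delta\le\epsilon_1$ with $\delta$ small, and put $k=\lceil\delta^{-1}\ln(2/x_0)\rceil$.

A seed centered at $m$ is the event that $\hat\epsilon_i\le\eBP-\delta$ whenever $|i-m|\le(k+2)w$. For large $M$, it has probability at least $e^{-C\delta\nu}$. Note that $(\eBP-\delta)\lambda(h(x))\le(1-\delta)x$. Suppose that the positions of a seed are $(\delta x_0/2)$-faithful and are active for $k$ iterations. Then afterwards
\[
\bx\le(1-\delta)^k+x_0/2\le x_0\qquad\text{on }[m-w,m].
\]
Fix $\delta$, independently of $w$, with $C\delta<\kappa(\eta_0)/2$. Put $H=\lceil e^{\kappa(\eta_0)\nu/2}\rceil$.

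Given $j$ and $\eta$, set $B=(k+t_0+j+2)w$, $W=4B$ and $T=3Bt_0$. Let $z$ be at distance at least $2H$ from both ends. With high probability, the following hold.
\begin{itemize}
\item There is a seed with center $m\in[z-H,z-B]$, and the positions of the nearest one are $(\delta x_0/2)$-faithful.
\item All positions of $[z-H,z+W]$ are $\eta_0$-typical.
\item All positions of $[z-jw,z+jw]$ are $\eta$-faithful.
\end{itemize}
After window $m-2B$, we have $\bx\le x_0$ on $[m-w,m]$. By Lemma~\ref{lem:advance}, each later window extends this interval by one position. Hence window $z-B$ starts with $\bx\le x_0$ on $[z-B,z+B-1]$. Lemma~\ref{lem:clean} then gives $s_z\le l(2^{-j}+2\eta)$ before any bit in $(z-w,z]$ is output. As $j$ and $\eta$ are arbitrary, $\epsilon_-(w)\ge\eBP+\delta$.

\emph{Theorem~\ref{th:length}(b).} Apply Lemma~\ref{lem:advance} with $\epsilon_1=\epsilon$, and put $a=\kappa(\eta_0)/2$. Take $B$, $W$ and $T$ as above, with $k=0$. With high probability, all positions of $[N+W]$ are $\eta_0$-typical. We have $x_z=0$ for $z\le0$, so $2B+1$ applications of Lemma~\ref{lem:advance} in the first window give $\bx\le x_0$ up to position $2B+1$. The rest of the argument is unchanged.\hfill$\square$

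\section{Proof of Theorem \ref{th:degree}}\label{app:degree}

Put $\Lambda=\ln r$, $u=\Lambda\nu/r$ and $\epsilon=\sigma\Lambda^2/r$, so that $\epsilon\nu=\sigma\Lambda u$. In this appendix and the next, $r$ is large and fixed while $M\to\infty$. Terms $o(1)$ refer to $r\to\infty$, uniformly in $w\ge r$. We omit the rounding of quantities proportional to $M$.

The \emph{load} of a set $S$ of variable nodes at check position $z$ is
\[
\ell_S(z)=\frac r\nu\,\big|\{\text{nodes of $S$ at positions in }(z-w,z]\}\big| .
\]
For fixed $S$, this is the expected number of edges from a check node at $z$ into $S$. A set of $u$ nodes in $(z-w,z]$ has load $\Lambda$.

\subsection{The Lower Bound}
Let $\sigma<1/2$. Put $m=\lfloor\Lambda-6\ln\Lambda\rfloor$ and $d_k=\lceil w\Lambda^3e^k/r\rceil$ for $5\le k\le m$. Then $d_k\le2w\Lambda^3e^k/r\le w$. We bound two events, and then show that a stall forces one of them.

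\emph{(1) A graph event.} A \emph{singleton} of $S$ is a check node with exactly one edge into $S$. Let $\mathcal E_z$ be the event that there are $k\in[5,m]$ and a set $S$ of at most $2u$ nodes in $(z-w,z+w]$ such that every position of $(z,z+d_k]$ has load in $(4,k]$ and at most $K/r^2$ singletons.

Fix $k$ and $S$ with such loads. Let $y_jK$ be the number of edges from $S$ to check position $j$, so that $\mathbb Ey_j=\ell_S(j)$. The number of edges from $S$ to a set of positions is a sum of independent hypergeometric variables, and so obeys Chernoff bounds \cite{hoeffding}. For a given set of at least $d_k/4$ positions, the probability that all have $y_j>k+1$ is at most $e^{-Kd_k/(12k)}$. The same bound holds for $y_j<1$. Thus, except with probability $2^{d_k+1}e^{-Kd_k/(12k)}$, at least half of the positions have $y_j\in[1,k+1]$.

Given the splittings on the variable side, these edges occupy uniform sets of check sockets, independently over $j$. Compare with marking each socket at $j$ independently with probability $y_j/r$, which produces exactly $y_jK$ marks with probability at least $1/(rK+1)$. For $y_j\in[1,k+1]$, a check node gets exactly one mark with probability
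\[
y_j(1-y_j/r)^{r-1}\ge e^{-k-2}\ge2/r^2 .
\]
So position $j$ has at most $K/r^2$ singletons with probability at most $(rK+1)\exp(-Ke^{-k-2}/8)$.

Altogether, the probability for fixed $k$ and $S$ is at most $\exp(o(M)-ce^{-k}d_kK)$, with $c>0$ absolute, and $e^{-k}d_kK\ge\mu\Lambda^2u$. There are at most $(e\nu/u)^{2u}\le e^{2\Lambda u}$ sets $S$. Hence $\Pr(\mathcal E_z)\le e^{-\Lambda u}$.

\emph{(2) A channel event.} Let $X_k$ be the number of erasures in $(z,z+d_k]$. Let $\mathcal E'_z$ be the event that $X_k\ge(k-4)\nu/r$ for all $5\le k\le m$. On this event, $\sum_kX_k\ge(m-4)^2\nu/(2r)$. A bit first counted in $X_k$ appears $m-k+1$ times in the sum, so
\[
\ln\mathbb E\,e^{\sum_kX_k}\le\epsilon M\sum_kd_ke^{m-k+1}\le2e\nu/r .
\]
Markov's inequality gives $\Pr(\mathcal E'_z)\le\exp(-(\frac12-o(1))\Lambda u)$.

\emph{(3) Propagation.} Call a position \emph{light} once the unknown nodes have load at most $4$ there. Let $T\ge2wr^3+1$. Suppose that $z$ is light at the start of a window containing $(z,z+w]$, and that neither $\mathcal E_z$ nor $\mathcal E'_z$ occurs. We claim that some position of $(z,z+w]$ is light at the end of that window.

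Some iteration of the window, other than the first, resolves at most $2\nu/(T-1)$ nodes in $(z-w,z+w]$. Let $S$ be the unknown set just before it. Every singleton of $S$ in $(z,z+w]$ resolves its neighbor in that iteration. There are therefore at most $2l\nu/(T-1)\le K/r^2$ of them.

If the claim fails, then $\ell_S>4$ throughout $(z,z+w]$. Suppose that $\ell_S\le k$ throughout $(z,z+d_k]$ for some $k$. Then the part of $S$ in $(z-w,z+d_k]$ has at most $(4+k)\nu/r\le2u$ nodes, and $\mathcal E_z$ occurs. So for every $k$, some position of $(z,z+d_k]$ has load above $k$. Since $\ell_S(z)\le4$, this implies $\mathcal E'_z$. The claim follows.

\emph{(4) Seeds.} Take $\sigma<\sigma'<1/2$ and $H=e^{\sigma'\Lambda u}$. Given $j$ and $\eta$, let $B=(j+2)w$, $W=4B$ and $T\ge\max(j,2wr^3+1)$. A run of $w$ positions is free of erasures with probability $e^{-(\sigma+o(1))\Lambda u}$, and its last position is then light from the start.

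Let $z_0$ be at distance at least $2H$ from both ends. With high probability, such a run ends at some $z_1\in[z_0-H,z_0-B]$, and no event $\mathcal E_z$ or $\mathcal E'_z$ occurs for $z\in[z_0-H,z_0+W]$. Step (3) then gives positions $z_1<z_2<\cdots$, with gaps at most $w$, such that $z_{i+1}$ is light after the first window containing $z_i+w$. Consequently, after window $z_0-B-1$ we have $s_z\le8/r$ on $[z_0-jw,z_0+jw]$.

With high probability, these positions are $\eta$-faithful. H\"older's inequality gives $F_z\le Q_z^{1-1/l}$. So at these positions
\[
x_z\le(8/r+\eta)^{1-1/l}+\eta\le9/r
\]
for large $r$ and small $\eta$. For $x\le9/r$ we have $\lambda(h(x))\le rx(1-e^{-10})^{l-2}\le x/2$, so we may take $x_1=9/r$. Lemma~\ref{lem:clean}, applied in the next window, gives $s_{z_0}\le l(2^{-j}+2\eta)$. Hence $\epsilon_-(w)\ge\sigma\Lambda^2/r$.

\subsection{The Upper Bound}
\begin{lemma}\label{lem:touch}
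Fix a set $S$ of variable nodes and a set $\mathcal C$ of check nodes, and let $z_c$ be the position of $c\in\mathcal C$. For $0\le\tau\le1$, with $0^0=1$, the number $e(S,\mathcal C)$ of edges between the two sets satisfies
\[
\mathbb E\,\tau^{e(S,\mathcal C)}\le\prod_{c\in\mathcal C}e^{-(1-\tau)\ell_S(z_c)} .
\]
\end{lemma}

\begin{proof}
By Maclaurin's inequality, the expected product of nonnegative numbers sampled without replacement is at most the product of their expectations. Let $f_i$ be the density of $S$ at position $i$. Given the splittings on the check side, the edges from $\mathcal C$ to position $i$ end in a uniform set of sockets, independently over $i$. So each socket of $\mathcal C$ assigned to position $i$ contributes a factor of at most $1-(1-\tau)f_i$. Averaging over the splittings on the check side in the same way, each of the $r$ sockets of $c$ contributes at most $1-(1-\tau)\ell_S(z_c)/r$.
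\end{proof}

Let $1/2<\sigma\le1$. Choose an integer $m$, with $\theta=1/m$, and a number $\sigma'$ such that
\[
\frac12+\frac{3\theta}{1-\mu}<\sigma'<(1-2\theta)\sigma .
\]
Put $H=e^{\sigma'\Lambda u}$. We select groups of erased nodes, give each group a \emph{quota}, and show that decoding takes no group below its quota.

\emph{(1) Barriers.} Let $d_0=b=\lceil3\theta\Lambda w/((1-\mu)r)\rceil$, and let $d_k=\lfloor wr^{k\theta-1}\rfloor$ for $1\le k\le m$. A left barrier starting at position $1$ consists of the following groups.
\begin{itemize}
\item $V_0$ consists of all $bM$ nodes in $[1,b]$, all of them erased. Its quota is $2\theta u$.
\item For $1\le k<m$, $V_k$ consists of $(\theta+\theta^2)u$ erased nodes in $(d_{k-1},d_k]$. Its quota is $\theta u$.
\end{itemize}
A right barrier is the mirror image.

The number of erasures in $(d_{k-1},d_k]$ has mean $r^{k\theta-1+o(1)}u$. We use the bound $\Pr(\mathrm{Bin}(n',\epsilon)=s)\ge(n'\epsilon/s)^s(1-\epsilon)^{n'}$. It shows that the negative logarithm of the probability of a barrier is at most
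\[
\Big(\frac{3\theta}{1-\mu}+(\theta+\theta^2)\sum_{k=1}^{m-1}(1-k\theta)+o(1)\Big)\Lambda u
=\Big(\frac{3\theta}{1-\mu}+\frac{1-\theta^2}{2}+o(1)\Big)\Lambda u .
\]
Let $z_0$ be at distance at least $2H$ from both ends. With high probability, there is a left barrier in $[z_0-H,z_0-3w]$ and a right barrier in $[z_0+3w,z_0+H]$. Renumber the positions so that the first starts at $1$ and the second ends at $N'$.

\emph{(2) The stretch between the barriers.} Divide the chain in advance into blocks of $\lfloor\theta w\rfloor$ positions. A block has fewer than $4u$ erasures with probability at most $e^{-(\theta\sigma-o(1))\Lambda u}$. Since $(m-2)\theta\sigma>\sigma'$, with high probability this does not happen to $m-2$ consecutive blocks within distance $H$ of $z_0$. In every block inside $(b,N'-b]$ that has at least $4u$ erasures, select a group of $4u$ erased nodes, with quota $2u$.

All groups are determined by the channel, on which we now condition. Call a set $S$ of selected nodes \emph{admissible} if it meets every quota. Call the check positions in $(b,N'+w-b)$ \emph{inner}. The only groups adjacent to other check positions are the two groups $V_0$, and each is adjacent to at most $\mu bM$ check nodes there.

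For admissible $S$, the load on $(d_k,d_{k+1}]$ is at least $(k+2)\theta\Lambda$, for $0\le k<m$. The same holds at the right barrier. For $w<z<N'$, the interval $(z-w,z]$ contains $m-2$ consecutive blocks inside $(b,N'-b]$, so the load is at least $2\Lambda$. Let $J$ be an interval of at most $2w$ inner positions, and let $\Xi$ be the sum of $e^{-\ell_S(z_c)}$ over its check nodes. Then
\[
\Xi\le(2m+2)\,\nu r^{-1-\theta},\qquad\text{and}\qquad \Xi\le2\nu r^{-2}\ \text{ if }J\subset(w,N').
\]
At most $Cu$ selected nodes lie in positions adjacent to $J$, with $C=C(m,\mu)$. Apply Lemma~\ref{lem:touch} with $\tau=0$. The probability that some admissible $S$ has no edge to some $j$ check nodes of $J$ is at most $2^{Cu}(e\Xi/j)^j$, with $\Xi$ replaced by the applicable bound.

For each group, take $J$ to be the inner positions adjacent to its interval. If $J\subset(w,N')$, use $j=2u$. The probability is then at most $e^{-\Lambda u}$, and there are at most $2H$ groups. For each of the remaining $O(m)$ groups, use $j=\theta^2u$. The probability is then at most $e^{Cu-\theta^3\Lambda u}$. So with high probability, none of these events occurs.

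\emph{(3) Peeling stops.} Declare all unselected nodes known, which can only help, and resolve nodes one at a time. Suppose that a group $V$ is the first to be about to fall below its quota. The unknown set $S$ is still admissible. Every resolved node of $V$ was resolved by a different check node, and these check nodes have no edge into $S$.

At least $2u$ of them are at inner positions if $V$ is a block group, and at least $\theta^2u$ if $V=V_k$ with $k\ge1$. If $V=V_0$, the number is at least $(1-\mu)bM-2\theta u\ge\theta u$. Each case contradicts step (2).

Hence an admissible stopping set survives, and $s_{z_0}\ge2\Lambda/r$ at all times. This proves $\epsilon_+(w)\le\sigma\Lambda^2/r$.\hfill$\square$

\section{Proof of Theorem \ref{th:bms}}\label{app:bms}

Constants may now depend on the channel and on $\mu$.

\emph{(1) Sets that block messages.} If the channel log-likelihood ratio (LLR) is zero with positive probability, put $A=0$. Otherwise choose any finite $A$ with $\Pr(|\mathrm{LLR}|\le A)>0$. Call a variable node \emph{weak} if $|\mathrm{LLR}|\le A$, and let $\epsilon>0$ be the probability of this. Choose an integer $d$ with $\Lambda\le d=O(\Lambda)$ and
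\[
2\tanh^{-1}\!\big(\tanh^{d}((A+1)/2)\big)\le r^{-2}.
\]
A set $S$ \emph{covers} a check node if more than $d$ edges join them. A set of weak nodes is \emph{blocking} if it covers every check node adjacent to it.

Let $S$ be blocking. By induction over the message updates, all messages leaving $S$ have magnitude at most $A+1$, and all messages leaving a covered check node have magnitude at most $r^{-2}$. If $A=0$, all these messages are exactly zero. So a bit whose check nodes are all covered has a posterior LLR within $1/r$ of its channel LLR, and equal to it if $A=0$.

When $A>0$, we have $\Pr(|\mathrm{LLR}|\le1/r)\to0$. It therefore suffices to find, with high probability, a blocking set such that at most $r^{-1/4}\nu$ nodes in $(z_0-w,z_0]$ have an uncovered neighbor. Here $z_0$ is at distance at least $2H$ from both ends, and $H=\exp(\nu r^{-1/2})$.

\emph{(2) Barriers.} Let $b=\lceil16dw/r\rceil$. A barrier at $[1,b]$ is the event that the nodes at these positions form a blocking set that covers all check nodes in $[b,w]$. All the nodes are weak with probability $\epsilon^{bM}=\exp(-O(\Lambda\nu/r))$. At a check position that receives $k$ bundles from $[1,b]$, their edges occupy a uniform set of $kn$ of the $wn$ sockets, independently over positions.

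There are fewer than $2b$ positions with $0<k<b$. At each of them, one acceptable arrangement spreads the edges evenly over $\lceil kn/r\rceil$ check nodes. It has probability $\binom{wn}{kn}^{-1}\ge(b/(ew))^{bn}$. Together these positions contribute a factor of at least $\exp(-O(\Lambda^3\nu/r))$.

The positions in $[b,w]$ have $k=b$. At such a position, mark the sockets independently with probability $b/(2w)$. A check node gets at least $8d$ marks on average, so it gets at most $d$ with probability at most $1/r$. More than $bn$ marks occur with probability at most $e^{-2dK}$. Since covering is monotone, a uniform set of $bn$ sockets covers all $K$ check nodes with probability at least
\[
(1-1/r)^K-e^{-2dK}\ge e^{-2K/r}.
\]

A barrier thus has probability at least $\exp(-O(\Lambda^3\nu/r))$. Barrier events at spacing $2w$ are independent. With high probability, there is a barrier on each side of $z_0$, at distance between $3w$ and $H$.

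\emph{(3) Expansion.} Divide the chain into blocks of $\lfloor w/4\rfloor$ positions. With high probability, every block within distance $H+3w$ of $z_0$ has at least $\epsilon\nu/8$ weak nodes. Using the channel only, select a group of that size in each. Put $j=\nu r^{-5/4}$. Call a set of selected nodes \emph{admissible} if it takes from each group either nothing or all but at most $2dj$ nodes.

Fix an interval $J$ of $2w$ check positions. Consider the event that some admissible set fails to cover $j$ check nodes of $J$ at whose positions its load is at least $\epsilon r/16$. There are $e^{O(dj\Lambda)}$ choices for the part of the set near $J$, and $e^{O(j\Lambda)}$ choices of check nodes. By Lemma~\ref{lem:touch} with $\tau=1/2$, each choice has probability at most $(2^de^{-\epsilon r/32})^j$. The event therefore has probability at most
\[
e^{-\epsilon rj/64}=\exp(-\epsilon\nu r^{-1/4}/64).
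\]
With high probability, it occurs for no $J$ within distance $H$ of $z_0$.

\emph{(4) Pruning.} Start from the union of the two barriers and all groups between them. Whenever a check node has between $1$ and $d$ edges into the current set, delete those neighbors. No barrier node is ever deleted.

Suppose that so far every group has lost at most $2dj$ nodes. Consider a check position $z$ adjacent to a variable position between the barriers. Either a barrier covers all its check nodes, or $(z-w,z]$ contains a whole block between the barriers. In the second case, the remaining group nodes have load at least $\epsilon r/16$ at $z$. By step (3), any $2w$ consecutive such positions contain fewer than $j$ uncovered check nodes.

Each deletion is caused by a check node that stays uncovered and deletes at most $d$ nodes. So every group has in fact lost fewer than $dj$ nodes, and the supposition still holds after the next step.

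The process thus ends in a blocking set that leaves fewer than $j$ check nodes uncovered in $(z_0-w,z_0+w]$. These have at most $rj=r^{-1/4}\nu$ neighbors, as required.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{fz} A. J. Felstr\"om and K. S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{kru11} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{kru13} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of threshold saturation for coupled scalar recursions,'' in \emph{Proc. Int. Symp. Turbo Codes and Iterative Inf. Processing}, 2012.
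\bibitem{kumar} S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, ``Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels,'' arXiv:1309.7543.
\bibitem{kruwave} S. Kudekar, T. Richardson, and R. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273.
\bibitem{aref} V. Aref, L. Schmalen, and S. ten Brink, ``On the convergence speed of spatially coupled LDPC ensembles,'' arXiv:1307.3780.
\bibitem{iyengar} A. R. Iyengar, P. H. Siegel, R. Urbanke, and J. K. Wolf, ``Windowed decoding of spatially coupled codes,'' arXiv:1106.0075.
\bibitem{peng} Q. Peng, D. Chang, G. Wang, and G. Yan, ``On the convergence speed of spatially coupled LDPC ensembles under window decoding,'' arXiv:2507.06635.
\bibitem{klaiber} K. Klaiber, S. Cammerer, L. Schmalen, and S. ten Brink, ``Avoiding burst-like error patterns in windowed decoding of spatially coupled LDPC codes,'' arXiv:1810.01137.
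\bibitem{zhu} M. Zhu, D. G. M. Mitchell, M. Lentmaier, and D. J. Costello, Jr., ``Decoder error propagation mitigation for spatially coupled LDPC codes,'' arXiv:2004.08530.
\bibitem{sokolovskii} R. Sokolovskii, A. Graell i Amat, and F. Br\"annstr\"om, ``Finite-length scaling of spatially coupled LDPC codes under window decoding over the BEC,'' arXiv:2003.04421.
\bibitem{olmos} P. M. Olmos and R. Urbanke, ``Scaling behavior of convolutional LDPC ensembles over the BEC,'' arXiv:1107.2229.
\bibitem{mct} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{cammerer} S. Cammerer, V. Aref, L. Schmalen, and S. ten Brink, ``Triggering wave-like convergence of tail-biting spatially coupled LDPC codes,'' arXiv:1507.01970.
\bibitem{al} M. Aizenman and J. L. Lebowitz, ``Metastability effects in bootstrap percolation,'' \emph{J. Phys. A}, vol. 21, 1988.
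\bibitem{jl} S. Janson and M. J. Luczak, ``A simple solution to the $k$-core problem,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
\bibitem{mcd} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\end{thebibliography}

\end{document}
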